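\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Capacity of Private Information Retrieval from Decentralized Uncoded Caching Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider private information retrieval (PIR) of one of $K$ independent files from a data center, which holds all of them, and $N$ caching databases, with no collusion. The databases independently cache at most a fraction $\mu$ of the bits, uncoded and according to a common distribution. Privacy is required for every realized placement. Wei, Arasli, Banawan and Ulukus identified the optimal normalized download cost for long files as $\sum_{n=1}^{N+1}\binom{N}{n-1}\mu^{n-1}(1-\mu)^{N+1-n}\left(1+\frac1n+\dots+\frac1{n^{K-1}}\right)$. Their converse rests on a bound of Attia, Kumar and Tandon, which is derived by averaging over subsets of databases and evaluating nested harmonic sums. We give a short, self-contained proof of the theorem, including that bound. Once the bits are sorted by their number of copies, the bound follows from one chain of entropy inequalities and a telescoping sum. Jensen's inequality then handles all caching distributions at once. This last step also replaces a lemma of the original proof that does not hold as stated.
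\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced in \cite{Chor}, a user fetches one of $K$ files from several non-colluding databases, none of which may learn which file is being fetched. When $r$ databases each hold all the files, Sun and Jafar \cite{SunJafar} showed that the least possible download per desired bit is
\begin{align}\label{eq:psi}
\psi(r)=1+\frac1r+\dots+\frac1{r^{K-1}}.
\end{align}
Their converse conditions on the files one at a time and loses a factor of $r$ at each step. Tian, Sun and Chen \cite{TSC} later gave a particularly simple scheme with this cost.

When storage is limited, the contents of the databases become part of the design, as in coded caching \cite{MN14,MN15}. Attia, Kumar and Tandon \cite{AKT} found the optimal download cost for centralized uncoded placement. Wei, Arasli, Banawan and Ulukus \cite{WABU} treated decentralized uncoded placement, where the databases fill their caches independently and the user can also query a data center. Their theorem, which is the subject of this paper, says that the optimal cost is the expectation of $\psi(1+B)$, where $B$ is binomial with parameters $N$ and $\mu$.

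The works closest to ours are \cite{WABU} and \cite{AKT}. The hard part of the theorem is that, for any fixed uncoded placement, the normalized download is asymptotically at least the average of $\psi(r)$ over all bits, where $r$ is the number of copies of a bit. The difficulty is that one answer may mix bits with different numbers of copies. Reference \cite{WABU} quotes this bound from \cite{AKT}. There, the answers are expanded in all orders of the databases, and answers in the conditioning are replaced by stored contents. The resulting recursion gives sums, nested up to $K-1$ deep, of entropies averaged over subsets of databases and files \cite[Theorem~1]{AKT}. Further recursions evaluate these sums for uncoded storage. The later work \cite{BAWU} on unequal cache sizes relies on the same derivation, and we know of no simpler one in the literature.

In this work, we apply the chain rule to the bits instead of the databases, and we use a single order: from most copies to fewest. A bit with $r$ copies can affect only $r$ answers, so each step of the Sun--Jafar recursion loses a factor of $r$ on that bit. The order lets us carry these different factors through the recursion together. No subsets of databases, nested sums or binomial identities are needed for the bound. To average over placements, we use the caching probabilities of individual bits as in \cite{WABU}, with Jensen's inequality in place of a Lagrangian argument. For achievability we use the scheme of \cite{TSC}, which we describe and verify in full.

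\section{System Model}

We use the model of \cite{WABU}, and write $[K]=\{1,\dots,K\}$. The files $W_1,\dots,W_K$ have $L$ bits each, and all $KL$ bits are independent and uniform. The data center, DB$_0$, holds every bit.

In the caching phase, each of DB$_1,\dots,$ DB$_N$ draws a set of at most $\mu KL$ bit indices from a common distribution $P_H$ and stores the corresponding bits. The draws are independent of each other and of the files. We call the tuple $\mathcal H$ of these sets the \emph{placement}. For a bit index $b$, let $r(b)\ge1$ be its number of copies, including the one at DB$_0$.

In the retrieval phase, the placement is fixed, and the scheme may depend on it. As in the converse of \cite{WABU}, all constraints and information quantities refer to a given realization of $\mathcal H$. To retrieve $W_\theta$, the user sends queries $Q^{[\theta]}=(Q_0^{[\theta]},\dots,Q_N^{[\theta]})$, which are jointly independent of the files. It receives answers $A^{[\theta]}=(A_0^{[\theta]},\dots,A_N^{[\theta]})$, where $A_n^{[\theta]}$ is a function of $Q_n^{[\theta]}$ and the bits stored in DB$_n$. Privacy means that, for each $n=0,\dots,N$,
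\begin{align}\label{eq:privacy}
\text{the distribution of }\big(Q_n^{[\theta]},A_n^{[\theta]},W_1,\dots,W_K\big)\text{ does not depend on }\theta.
\end{align}
The uncertainty left after retrieval is measured by
\begin{align}\label{eq:delta}
\delta_k=H\big(W_k\mid Q^{[k]},A^{[k]}\big),\qquad \delta_{\mathcal H}=\delta_1+\dots+\delta_K,
\end{align}
and reliability requires it to be $o(L)$. Our converse needs only $E[\delta_{\mathcal H}]=o(L)$, while our scheme has $\delta_{\mathcal H}=0$ for every placement.

The download for a given placement and its expectation are
\begin{align}
D_{\mathcal H}=\sum_{n=0}^N H\big(A_n^{[\theta]}\big),\qquad D=E[D_{\mathcal H}].
\end{align}
By \eqref{eq:privacy}, neither depends on $\theta$. The optimal normalized download cost $D^*$ is the infimum of $\liminf_{L\to\infty}D/L$ over all sequences of caching distributions and private, reliable retrieval schemes.

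\section{Main Results and Discussions}

For $p\in[0,1]$, let $B_p$ be binomial with parameters $N$ and $p$, and define
\begin{align}\label{eq:F}
F(p)=E\big[\psi(1+B_p)\big].
\end{align}
We prove the following result of \cite{WABU}.

\begin{theorem}\label{thm}
For PIR of $K$ files from a data center and $N$ decentralized uncoded caching databases with storage fraction $0<\mu<1$, in the model above,
\begin{align}
D^*=F(\mu)=\sum_{n=1}^{N+1}\binom{N}{n-1}\mu^{n-1}(1-\mu)^{N+1-n}\left(1+\frac1n+\dots+\frac1{n^{K-1}}\right).
\end{align}
This cost is attained, as $L\to\infty$, when each database caches a uniformly random set of $\lfloor\mu KL\rfloor$ bits.
\end{theorem}

Section~\ref{sec:ach} proves achievability and Section~\ref{sec:conv} proves the converse. Neither depends on the following example, which previews the argument.

\subsection{Motivating Example: $K=3$ and $N=2$}

\subsubsection{Achievability Scheme}

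Under uniform caching, a bit has one, two or three copies with limiting probabilities $(1-\mu)^2$, $2\mu(1-\mu)$ and $\mu^2$. The user treats bits held by different sets of databases separately, at costs $\psi(1)=3$, $\psi(2)=\frac74$ and $\psi(3)=\frac{13}9$ per desired bit. The total is $F(\mu)=3-\frac52\mu+\frac{17}{18}\mu^2$.

\subsubsection{Converse Proof}

Fix a placement and a zero-error scheme, and let $L_{k,r}$ count the bits of $W_k$ with $r$ copies. Consider the information that one answer carries about all the bits with $r$ copies, given the queries, $W_1$, and the bits with more copies. Let $v_r$ be its sum over the three answers. Define $w_r$ likewise, with $W_2$ also given. Inequality \eqref{eq:tail} below yields
\begin{align}
D_{\mathcal H}&\ge L+v_1+\frac{v_2}2+\frac{v_3}3,\label{eq:ex1}\\
\sum_{r\le t}v_r&\ge\sum_{r\le t}\Big(L_{2,r}+\frac{w_r}{r}\Big),\qquad t=1,2,3,\label{eq:ex2}\\
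\sum_{r\le t}w_r&\ge\sum_{r\le t}L_{3,r},\qquad t=1,2,3.\label{eq:ex3}
\end{align}
Add to \eqref{eq:ex1} the inequalities \eqref{eq:ex2} with weights $\frac12,\frac16,\frac13$ and the inequalities \eqref{eq:ex3} with weights $\frac34,\frac5{36},\frac19$. All the $v_r$ and $w_r$ cancel, leaving
\begin{align}
D_{\mathcal H}\ge\sum_{r=1}^3\Big(L_{1,r}+\frac{L_{2,r}}r+\frac{L_{3,r}}{r^2}\Big).
\end{align}
After averaging over the three cyclic orders of the files, a bit with $r$ copies contributes $\psi(r)/3$. A bit cached with probability $p$ therefore contributes $F(p)/3$ in expectation. The quadratic $F$ is convex and decreasing on $[0,1]$, and the average of $p$ over the bits is at most $\mu$. Hence $D\ge LF(\mu)$.

\subsection{Remarks}

\begin{remark}
Lemma~\ref{lem:fixed} below is the bound of \cite{AKT} for uncoded storage, with an explicit error term. Our contribution is its proof. Conditioning on successive files, and using privacy to change the request, is the method of \cite{SunJafar}. Expanding several entropies along one fixed order is familiar from the chain rule proof of Shearer's inequality \cite{Rad}. The more general bound in \cite[Theorem~1]{AKT} also covers coded storage, which our argument does not.
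\end{remark}

\begin{remark}
Lemma~1 in the November 2018 version of \cite{WABU} asserts that, for every $P_H$ and every $l$, the expected fraction of bits with exactly $l$ copies is at least $\binom N{l-1}\mu^{l-1}(1-\mu)^{N+1-l}$. This fails for $N=l=2$ when both databases always cache the same set, since every bit then has one or three copies. The theorem is unaffected, because only the sum of these fractions weighted by $\psi(l)$ has to be bounded. Lemma~\ref{lem:convex} below is what bounds this sum. A similar convexity step appears in the converse for decentralized coded caching in \cite{YMA}.
\end{remark}

\section{Achievability Scheme}\label{sec:ach}

\paragraph{Retrieval phase.}
Fix a placement. For $\{0\}\subseteq S\subseteq\{0,\dots,N\}$, let $W_{k,S}$ consist of the bits of $W_k$ held by exactly the databases in $S$, and let $\ell_S=\max_k|W_{k,S}|$. As in \cite{WABU}, the user retrieves each $W_{\theta,S}$ separately. Put $r=|S|$. If $r=1$, it downloads all $K$ subfiles, which takes at most $\psi(1)\ell_S$ bits.

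If $r\ge2$, it uses the following form of the scheme of \cite{TSC}. Pad each $W_{k,S}$ with zeros and cut it into blocks $Y_k(1),\dots,Y_k(r-1)$ of length $s=\lceil\ell_S/(r-1)\rceil$. Let $Y_k(0)$ be the zero block, and label the databases in $S$ by $j\in\mathbb Z_r$. The user draws $V$ uniformly from $\mathbb Z_r^K$, independently for each $S$. It sends $V+je_\theta$ to database $j$, where $e_\theta$ is the $\theta$th unit vector. The reply to a query $q$ is $Y_1(q_1)\oplus\dots\oplus Y_K(q_K)$. For $q=0$ this reply is known to be zero, and nothing is transmitted.

Whatever $\theta$ is, each database sees independent uniform vectors, so \eqref{eq:privacy} holds. The $r$ replies are $Y_\theta(0),\dots,Y_\theta(r-1)$ in a known order, each added to the same block $\bigoplus_{k\ne\theta}Y_k(V_k)$. Since $Y_\theta(0)=0$, the user can cancel this block and recover $W_{\theta,S}$. The expected number of transmitted bits is
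\begin{align}
r(1-r^{-K})s=\psi(r)(r-1)s\le\psi(r)(\ell_S+r).
\end{align}
Each reply is empty or has a fixed length, so its entropy exceeds its expected length by at most one bit. Summing over $S$ gives
\begin{align}\label{eq:ach}
D_{\mathcal H}\le\sum_S\psi(|S|)\,\ell_S+O(1),
\end{align}
where the constant depends only on $N$ and $K$.

\paragraph{Caching phase.}
Let each database cache a uniformly random set of $\lfloor\mu KL\rfloor$ bits, following \cite{MN15,WABU}, and put $p=\lfloor\mu KL\rfloor/(KL)$. A bit of $W_k$ lies in $W_{k,S}$ with probability $\pi_S=p^{|S|-1}(1-p)^{N+1-|S|}$. A cache contains two given bits with probability at most $p^2$, and misses both with probability at most $(1-p)^2$. Hence both lie in $W_{k,S}$ with probability at most $\pi_S^2$. It follows that $|W_{k,S}|$ has mean $L\pi_S$ and variance at most $L$, so that $E[\ell_S]\le L\pi_S+K\sqrt L$. By \eqref{eq:ach},
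\begin{align}
\frac DL\le\sum_S\psi(|S|)\,\pi_S+o(1)=F(p)+o(1)=F(\mu)+o(1).
\end{align}

\section{Converse Proof}\label{sec:conv}

We first bound the download for a fixed placement.

\begin{lemma}\label{lem:fixed}
For every uncoded placement $\mathcal H$ and every private retrieval scheme for it,
\begin{align}\label{eq:fixed}
D_{\mathcal H}\ge\frac1K\sum_b\psi\big(r(b)\big)-\delta_{\mathcal H},
\end{align}
where $b$ ranges over all $KL$ bit indices.
\end{lemma}

\begin{Proof}
List the bits as $X_1,\dots,X_{KL}$ so that their numbers of copies satisfy $r_1\ge\dots\ge r_{KL}$. Let $J_k$ be the set of positions in this list occupied by the bits of $W_k$. We write $X_{<i}=(X_1,\dots,X_{i-1})$, and similarly $W_{<k}$ and $W_{\le k}$. For $k\in[K+1]$, define
\begin{align}\label{eq:d}
d_k(i)=\sum_{n=0}^N I\big(X_i;A_n^{[\theta]}\mid X_{<i},W_{<k},Q^{[\theta]}\big).
\end{align}
This does not depend on $\theta$. Indeed, given $Q_n^{[\theta]}$, the other queries are independent of $(A_n^{[\theta]},W_1,\dots,W_K)$. We may thus replace $Q^{[\theta]}$ by $Q_n^{[\theta]}$ in the $n$th term, which is then determined by the distribution in \eqref{eq:privacy}.

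Fix $k\in[K]$. We evaluate both $d_k$ and $d_{k+1}$ with $\theta=k$, and omit the superscript. If DB$_n$ does not store $X_i$, the $n$th term of $d_{k+1}(i)$ is zero: either $X_i$ is part of $W_{\le k}$, or $(A_n,X_{<i},W_{\le k},Q)$ is a function of $Q$ and the other bits, and so is independent of $X_i$. In each of the remaining $r_i$ terms, replacing $A_n$ by $A$ cannot decrease the mutual information. Therefore,
\begin{align}\label{eq:local}
d_{k+1}(i)\le r_i\,I(X_i;A\mid X_{<i},W_{\le k},Q).
\end{align}
Now, for every $m\in[KL]$,
\begin{align}
\sum_{i\ge m}d_k(i)
&=\sum_{n=0}^N H(A_n\mid X_{<m},W_{<k},Q)\label{eq:s1}\\
&\ge H(A\mid X_{<m},W_{<k},Q)\label{eq:s2}\\
&=I(W_k;A\mid X_{<m},W_{<k},Q)+\sum_{i\ge m}I(X_i;A\mid X_{<i},W_{\le k},Q)\label{eq:s3}\\
&\ge\sum_{i\ge m}\left(\mathbf 1\{i\in J_k\}+\frac{d_{k+1}(i)}{r_i}\right)-\delta_k.\label{eq:tail}
\end{align}
Here \eqref{eq:s1} and \eqref{eq:s3} follow from the chain rule, because the queries and all the bits determine the answers, and \eqref{eq:s2} is subadditivity. For \eqref{eq:tail}, we apply \eqref{eq:local} to the sum in \eqref{eq:s3}. In the first term, $H(W_k\mid X_{<m},W_{<k},Q)$ is the number of $i\ge m$ in $J_k$, and conditioning also on $A$ reduces this entropy to at most $\delta_k$.

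Since the bits are sorted, $r_i^{1-k}$ is nondecreasing in $i$. We can therefore write $r_i^{1-k}=c_1+\dots+c_i$ with all $c_m\ge0$, and $\sum_m c_m=r_{KL}^{1-k}\le1$. Multiplying \eqref{eq:tail} by $c_m$ and summing over $m$ gives
\begin{align}\label{eq:rec}
\sum_i\frac{d_k(i)}{r_i^{k-1}}\ \ge\ \sum_{i\in J_k}\frac1{r_i^{k-1}}+\sum_i\frac{d_{k+1}(i)}{r_i^{k}}-\delta_k.
\end{align}
These inequalities telescope over $k=1,\dots,K$. For $k=1$, the left side is at most $D_{\mathcal H}$, by \eqref{eq:s1} with $m=1$. Since $d_{K+1}=0$, we obtain
\begin{align}\label{eq:ordered}
D_{\mathcal H}\ge\sum_{k=1}^K\sum_{i\in J_k}\frac1{r_i^{k-1}}-\delta_{\mathcal H}.
\end{align}
The numbering of the files was arbitrary. Averaging \eqref{eq:ordered} over its $K$ cyclic shifts gives each bit each exponent $0,\dots,K-1$ once, which proves \eqref{eq:fixed}.
\end{Proof}

To average over placements, we need one property of $F$. It is a case of the classical fact that Bernstein polynomials preserve monotonicity and convexity, and it has a direct proof.

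\begin{lemma}\label{lem:convex}
The function $F$ is convex and nonincreasing on $[0,1]$.
\end{lemma}

\begin{Proof}
Let $T_j$ be a product of $j$ independent uniform variables on $[0,1]$, independent of $B_p$, with $T_0=1$. Then $E[T_j^{\,a}]=(1+a)^{-j}$ for every integer $a\ge0$, so
\begin{align}
F(p)=\sum_{j=0}^{K-1}E\big[T_j^{B_p}\big]=\sum_{j=0}^{K-1}E\big[(1-p+pT_j)^N\big].
\end{align}
As a function of $p\in[0,1]$, the quantity $1-p+pT_j$ is affine, nonnegative and nonincreasing. Its $N$th power is therefore convex and nonincreasing, and so is $F$.
\end{Proof}

Finally, take any caching distribution $P_H$, and let $p_b$ be the probability that it selects the bit index $b$. The storage constraint gives $\sum_b p_b\le\mu KL$. The caches are drawn independently, so $r(b)$ is distributed as $1+B_{p_b}$. Taking expectations in Lemma~\ref{lem:fixed}, and then using Lemma~\ref{lem:convex} and Jensen's inequality, we get
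\begin{align}
\frac{D+E[\delta_{\mathcal H}]}L\ \ge\ \frac1{KL}\sum_bF(p_b)\ \ge\ F\Big(\frac1{KL}\sum_b p_b\Big)\ \ge\ F(\mu).
\end{align}
As $E[\delta_{\mathcal H}]=o(L)$, this shows $D^*\ge F(\mu)$ and completes the proof of Theorem~\ref{thm}.

\section{Conclusion}

We gave a self-contained proof of the capacity theorem of \cite{WABU} for PIR from a data center and decentralized uncoded caching databases. Sorting the bits by their number of copies lets the Sun--Jafar recursion run with a separate factor for each bit. This yields the uncoded-storage bound of \cite{AKT} directly, for linear and nonlinear retrieval schemes alike. The convexity of one polynomial then shows that no decentralized uncoded caching distribution improves asymptotically on the uniform one.

\end{document}
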